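# MAXIMUM INTEGER MULTIFLOW AND MINIMUM MULTICUT IN UNIFORM GRIDS WITH TERMINALS ON TWO, THREE OR FOUR SIDES

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m\times n$ grids with uniform capacities whose terminals are distinct pendant vertices, at most one at each end of each row and column. Bentz, Costa and Roupin solved the minimum multicut and maximum integer multiflow problems when the terminals lie on two opposite sides. Their multiflow algorithm takes cubic time, and they asked whether it can be improved. We compute an optimal multicut and optimal flow amounts in linear time when the terminals lie on any two sides. With terminals on all four sides, we find a minimum multicut in $O(mn(m+n))$ time and give a polynomial-time approximation scheme for the multiflow problem. The latter problem is shown to be NP-hard for three sides and unit capacities.

**Keywords:** multicut, integer multiflow, edge-disjoint paths, grid graph.

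## 1 Introduction

### 1.1 Multiflows and multicuts in grids

We are given an undirected grid with the same integer capacity $c$ on every edge, and a set $\mathcal N$ of $K$ pairs of terminals, called *nets*. The problem MaxIMFUG asks for integer flows, one per net, that jointly respect the capacities and have maximum total value. The problem MinMCUG asks for an edge set of minimum capacity that separates every net. For $c=1$, the first problem is the maximum edge-disjoint paths problem MaxEDP. These names come from [3].

Both problems are NP-hard when the terminals are placed freely [3, 12]. Kleinberg and Tardos [10] approximate MaxEDP in grids within a constant factor. Both problems are also NP-hard in capacitated trees [9], so requiring the terminals to lie on the outer face of a planar graph does not make them tractable. Approximation algorithms for instances of that kind are studied in [13, 15]. Frank [5] characterizes when *all* nets on the boundary of a rectangle can be routed, which leaves open how to choose a largest routable subset.

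The closest work is that of Bentz, Costa and Roupin [3], for terminals on two opposite sides. They solve MinMCUG in $O(K)$ time and MaxIMFUG in $O(K^3)$ time, and prove that the two optima differ by at most one. The cubic bound comes from solving quadratically many linear programs, and their conclusion asks whether this number can be reduced. To our knowledge, these are the best exact results so far in this setting.

### 1.2 Working on boundary grids

Take the grid with vertices $(i,j)$, where $1\le i\le m$ is the row and $1\le j\le n$ is the column. Attach a pendant vertex, called a *port*, at each end of each row and column. There are $2(m+n)$ ports, on the top, bottom, left and right *sides*. A port has the row and column of its neighbour. All edges, pendant ones included, have capacity $c$.

**Throughout the paper, the terminals are $2K$ distinct ports.** In particular, $K\le m+n$. We call such an instance a *boundary grid*. The two-sided grids of [3] are those using only top and bottom ports. The restriction to distinct ports matters: if several terminals may be attached at the same place, MinMCUG is NP-hard even for two sides [3].

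The *vertical strip* $v_j$ consists of the $m$ edges between columns $j$ and $j+1$. The *horizontal strip* $h_i$ consists of the $n$ edges between rows $i$ and $i+1$. A pair of ports *crosses* a strip if the strip separates them. For a set $S$ of nets, the *load* of a strip $\sigma$ is the number of nets of $S$ crossing it, and $\sigma$ is *saturated* if its load is $|\sigma|$. The set $S$ is *routable* if its nets can be joined by edge-disjoint paths.

As in [3], our algorithms output the amount of flow of each net, and the running times exclude the construction of the paths. The bounds in terms of $K$ use the normalization $n=O(K)$ of [3, Section 6.3].

### 1.3 Organization of the paper

The table lists the results. Entries in bold are proved here.

| Terminals on | MinMCUG | MaxIMFUG |
|---|---|---|
| two opposite sides | $O(K)$ [3] | **$O(K)$ time**, previously $O(K^3)$ |
| two adjacent sides | **$O(m+n)$ time** | **$O(m+n)$ time** |
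| three or four sides | **$O(mn(m+n))$ time** | **NP-hard for $c=1$; approximation scheme for all $c$** |

Section 2 gives two preliminary lemmas. Section 3 proves the hardness result, with the longest proof placed in the appendix. Section 4 treats two sides. Sections 5 and 6 treat multicuts and multiflows on four sides. Section 7 establishes the running times of the exact algorithms.

## 2 Preliminary results

A *labelling* $\varphi$ assigns a label to each grid vertex, and each port inherits the label of its neighbour. An edge is *cut* if its ends have different labels. Let $e(\varphi)$ be the number of cut edges.

**Lemma 1.** *Suppose that all vertices of column $j_0$ have label $a$. Let $J$ be the maximal interval of columns containing $j_0$ in which every column has a vertex labelled $a$. Obtain $\varphi'$ by giving label $a$ to all vertices in these columns, and let $r$ be the number of ports whose label changes. Then the strips bordering $J$ are entirely cut by $\varphi'$, and*
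$$e(\varphi')+r\le e(\varphi).$$

*Proof.* The columns next to $J$ do not contain the label $a$. Hence, among edges with an end in $J$, the labelling $\varphi'$ cuts exactly those of the bordering strips. We charge these edges and the relabelled ports to distinct edges that have an end in $J$ and are cut by $\varphi$.

In each column of $J$, fix a vertex labelled $a$. Charge a relabelled top port to a cut edge above this vertex, and a relabelled bottom port to one below it.

Let $j$ be the first column of $J$, and consider row $i$. If $j>1$, charge the edge of $v_{j-1}$ in this row to a cut edge between $(i,j-1)$ and $(i,j_0)$. The left port then keeps its label. If $j=1$ and the left port is relabelled, charge it to a cut edge between $(i,1)$ and $(i,j_0)$. The right end of the row is symmetric. ∎

**Theorem 1 (Okamura and Seymour [14]).** *Consider a planar graph with integer capacities and integer demands between vertices of its outer face. Suppose that at each vertex the incident capacities and demands have an even sum, and that no cut has more demand than capacity. Then an integer multiflow meets all demands.*

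The fact that only row and column cuts matter in an eulerian rectangle goes back to Frank [5]; see also [3, Lemma 3]. We prove the form we need.

**Lemma 2.** *Let nonnegative integer demands be given on pairs of ports. Suppose that the total demand at every port is at most $c$ and has the parity of $c$. If the demand crossing each strip $\sigma$ is at most $c|\sigma|+1$, then an integer multiflow meets all demands.*

*Proof.* The number of ports on one side of $\sigma$ has the parity of $|\sigma|$. So the demand crossing $\sigma$ has the parity of $c|\sigma|$, and is therefore at most $c|\sigma|$.

Every grid vertex has degree four, so the parity hypothesis of Theorem 1 holds. As usual, it suffices to check cuts whose two shores are connected. The case where a shore is a single port is immediate. Any other such cut is given by a labelling $\varphi$ with two labels.

If every row and every column contains a cut edge, the capacity of the cut is at least $c(m+n)$, which bounds the total demand. Otherwise, by symmetry, one shore contains a whole column. Apply Lemma 1. Since that shore is connected, $J$ includes every column meeting it, so $\varphi'$ cuts only the strips bordering $J$. A pair separated by $\varphi$ either crosses one of these strips or contains a relabelled port. The demand across the cut is thus at most $c\,e(\varphi')+cr\le c\,e(\varphi)$. ∎

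We will obtain the required parities by pairing ports artificially, a technique due to Frank [5, 6].

**Corollary 1.** *Let $x_k\in\{0,\dots,c\}$ for each net $k$. If $\sum_{k\text{ crossing }\sigma}x_k<c|\sigma|$ for every strip $\sigma$, then an integer multiflow sends $x_k$ units for each net $k$.*

*Proof.* The number of ports whose demand has the wrong parity is even. Pair them consecutively around the boundary and give each pair demand one. At most two new pairs cross any strip, so Lemma 2 applies. ∎

## 3 Complexity of MaxEDP on three sides

We use an intermediate problem, PARITY FLOW.

**Input:** A directed multigraph whose nodes are points of $\{0,\dots,L-2\}^2$, with $L\ge3$. Each arc is red or blue. Each arc is either *horizontal*, from $(x,y)$ to $(x+1,y)$, or *vertical*, from $(x,y)$ to $(x,y+1)$. Each node $u$ has an even supply $b(u)\in\mathbb Z$ and a bit $p(u)$. The supplies sum to zero, and all numbers are written in unary.

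**Question:** Is there a set $F$ of arcs such that, at every node $u$, the outdegree minus the indegree in $F$ is $b(u)$, and the number of incident red arcs of $F$ has parity $p(u)$?

**Lemma 3.** *PARITY FLOW is NP-hard.*

*Proof.* We reduce from 3-DIMENSIONAL MATCHING [8]. The three element classes are $\{1,\dots,q\}$, $\{q+1,\dots,2q\}$ and $\{2q+1,\dots,3q\}$, and the triples are $T_1,\dots,T_N$. Let $d_e\ge1$ be the number of triples containing $e$. Adding three new elements that form one new triple, if necessary, makes $q$ even. Listing each triple twice then makes $N$ and all $d_e$ even. Put $\varepsilon_e=-1$ on the second class and $\varepsilon_e=1$ on the other two.

The nodes are the points $(x,y)$ with $0\le x\le3q+1$ and $0\le y\le N+1$.

- For $1\le y\le N$, join consecutive nodes at height $y$ by one red horizontal arc.
- Join vertically consecutive nodes by $2N$ parallel arcs, red if $x\in\{0,3q+1\}$ and blue otherwise.
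- Set $p(e,y)=1$ when $e\in T_y$, and $p=0$ at all other nodes.

The supplies are zero except for
$$b(0,0)=q,\qquad b(3q+1,N+1)=q-N,$$
$$b(e,0)=N,\qquad b(e,N+1)=-N-\varepsilon_e(2-d_e)\qquad(1\le e\le3q).$$
They are even. They sum to zero because $\sum_e\varepsilon_e(2-d_e)=2q-N$.

Let $F$ be a solution, and let $\xi_y\in\{0,1\}$ indicate whether $F$ contains the first horizontal arc at height $y$. By the parity conditions, the horizontal flow at this height changes exactly at the three elements of $T_y$. Its successive values are $\xi_y,\,1-\xi_y,\,\xi_y,\,1-\xi_y$. By conservation, the vertical flow at abscissa $e$ changes at height $y$ by $\varepsilon_e(2\xi_y-1)$ if $e\in T_y$, and does not change otherwise. The supplies require a total change of $\varepsilon_e(2-d_e)$. Hence $\sum_{y:\,e\in T_y}\xi_y=1$ for every $e$, and $\xi$ describes a perfect matching.

Conversely, a perfect matching $\xi$ defines flows by the same formulas. Each blue flow starts at $N$ and makes at most $N$ unit steps, so it stays in $[0,2N]$. The vertical flow at $x=0$ decreases from $q$ to $0$, and the one at $x=3q+1$ increases from $0$ to $N-q$. At the nodes with these two abscissas, all arcs are red and the supply is even, so the parity conditions hold there too. ∎

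**Lemma 4.** *From an instance of PARITY FLOW, one can construct in polynomial time a boundary grid with no terminal on its right side, and a number $K_0$, such that the instance has a solution if and only if some routable set has at least $K_0$ nets.*

The proof is in Appendix A. Lemmas 3 and 4 give:

**Theorem 2.** *MaxEDP is NP-hard in boundary grids with terminals on three sides.*

## 4 Solving MaxEDP on two sides

Call a set of nets *admissible* if every vertical strip has load at most $m$. Every routable set is admissible. Let $K^*$ be the largest size of an admissible set, and call admissible sets of this size *maximum sets*.

**Proposition 1 ([3, Section 6], using [1]).** *In $O(n+K)$ time, one can compute a maximum set $S$ and a set $Y$ of vertical strips such that $K^*=m|Y|+N_0$, where $N_0$ is the number of nets crossing no strip of $Y$.*

The two procedures behind this result use only the intervals of columns spanned by the nets, so the sides of the terminals are irrelevant. The strips of $Y$, together with one pendant edge for each of the $N_0$ nets, form a multicut with $K^*$ edges.

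### 4.1 Opposite sides

Suppose that all terminals are top or bottom ports. In [3], the above multicut is proved optimal, and MaxIMFUG is solved in linear time if $c\ge2$ or if $\mathcal N$ is admissible. We treat the remaining case, where $c=1$ and $\mathcal N$ is not admissible. Every maximum set then saturates some vertical strip, since otherwise a net could be added.

For bookkeeping, add virtual columns $0$ and $n+1$, each with a top and a bottom port. The new strips have load zero. The saturated vertical strips of a maximum set divide the columns $0,\dots,n+1$ into intervals, its *zones*. A top or bottom port, possibly virtual, is *free* if the set does not use it. A net is *one-sided* if its terminals are on the same side. In these terms, Frank's criterion reads as follows.

**Theorem 3 (Frank [5, 7]; see [3, Theorem 2]).** *An admissible set that saturates some vertical strip is routable if and only if it contains a one-sided net, or one of its zones has two free ports on the same side.*

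The virtual columns account for the case of a free port beyond the first or last saturated strip.

A maximum set that is not routable becomes routable after deleting a net with a terminal in column 1 [3, Section 3]. It therefore remains to find a routable maximum set, or to prove that none exists.

**Lemma 5.** *If a maximum set is not routable, each of its zones has either no free port, or exactly one free top port and one free bottom port.*

*Proof.* By Theorem 3, a zone has at most one free port on each side. The number of used ports in a zone has the parity of the total load of the strips bounding it. The first zone has exactly two free ports, the virtual ones, and is bounded by one saturated strip. Thus $m$ is even. It follows that every zone has an even number of used ports, and hence of free ports. ∎

Fix $S$ and $Y$ from Proposition 1. The size of an admissible set is at most $N_0$ plus the sum of its loads on $Y$, and this is at most $K^*$. The equality case shows that an admissible set is maximum if and only if

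$(*)$ it saturates every strip of $Y$, contains every net crossing no strip of $Y$, and contains no net crossing two or more of them.

We describe all maximum sets by a residual digraph, as is standard for minimum-cost flows [2]. Let $r_j$ be the *slack* of $v_j$, that is, $m$ minus its load in $S$. The digraph $D$ has vertices $0,\dots,n+1$ and the following arcs.

- Each $v_j\notin Y$ gives a *forward arc* $j\to j+1$. If $r_j>0$, it also gives a *backward arc* $j+1\to j$.
- Each net crossing exactly one strip of $Y$, with terminals in columns $i<j$, gives a *net arc*. This arc is $i\to j$ if the net is not in $S$, and $j\to i$ otherwise.

A nonnegative integer circulation is *feasible* if it carries at most one unit on each net arc and at most $r_j$ units on the backward arc of $v_j$. *Switching* along it changes the membership in $S$ of every net whose arc it uses.

**Lemma 6.** *The maximum sets are exactly the sets obtained by switching along feasible circulations. Switching changes the slack of a strip by the flow on its forward arc minus the flow on its backward arc.*

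*Proof.* An arc function is a circulation exactly when its net flow across every vertical strip is zero. Across $v_j$, the net arcs contribute the increase in load caused by switching. This gives the slack formula. Switching along a feasible circulation therefore preserves admissibility and $(*)$.

Conversely, by $(*)$, a maximum set $S'$ differs from $S$ only in nets that have an arc. Put one unit on these arcs. Put each increase of slack on the corresponding forward arc, and each decrease on the backward arc. The result is a feasible circulation producing $S'$. ∎

The *level* $\pi(j)$ of column $j$ is one plus the number of strips of $Y$ to its left. A *block* is a nonempty intersection of a level with a strong component of $D$. Since each level contains all its forward arcs, blocks are intervals. A *bundle* is the set of nets whose arcs lie inside a given strong component and cross a given strip of $Y$. All nets of a bundle join the same two blocks.

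**Lemma 7.** *Let $S'$ be a maximum set. Each zone of $S'$ lies in a block. The sets $S$ and $S'$ agree outside the bundles and contain equally many nets of each bundle.*

*Proof.* A circulation uses only arcs inside strong components, so the two sets agree outside the bundles. A strip between two blocks either belongs to $Y$ or joins two strong components. In the second case it has no backward arc, so its slack in $S$ is zero, and its forward arc carries no flow. In both cases $S'$ saturates it.

The restriction of a circulation to a strong component is again a circulation. Its net flow across a strip of $Y$ is zero. Hence it adds and removes equally many nets of the corresponding bundle. ∎

We now introduce weights that detect the sides of the terminals. In column $j$, give the top port weight $\pi(j)$ and the bottom port weight $-\pi(j)$. The weight $\omega$ of a net, or of a set of nets, is the total weight of its terminals. The arc of net $k$ has weight $\omega(k)$ if $k\notin S$, and $-\omega(k)$ if $k\in S$. All other arcs have weight zero. Switching thus changes $\omega(S)$ by the weight of the circulation.

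**Theorem 4.** *Suppose that $S$ is not routable.*

*(a) If $D$ has a simple directed cycle of nonzero weight, switching along it gives a routable maximum set.*

*(b) Suppose that there is no such cycle, and that some block $[i,j]$ has two ports on the same side that are free for $S$. Form a circulation from the forward path from $i$ to $j$ and any simple directed path from $j$ to $i$. Switching along it gives a routable maximum set.*

*(c) If neither case applies, no maximum set is routable.*

*Proof.* The level is constant on every zone of a maximum set. By Lemma 5, the free ports of a non-routable maximum set therefore have total weight zero. All ports together have weight zero, so every non-routable maximum set has weight zero. In particular, $\omega(S)=0$. A simple directed cycle is a feasible circulation, and (a) follows.

Now suppose that all directed cycles have weight zero. On each strong component there is then a function $\psi$ such that every arc $i\to j$ has weight $\psi(j)-\psi(i)$. Forward arcs have weight zero, so $\psi$ is constant on each block. Hence all nets of a bundle have the same weight $\omega$.

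A net between levels $t$ and $t+1$ has weight $2t+1$, $-1$, $1$ or $-2t-1$, according as its left and right terminals are top–top, top–bottom, bottom–top or bottom–bottom. These four numbers are distinct, since $t\ge1$. So all nets of a bundle have the same pattern of sides. By Lemma 7, every maximum set then has two properties:

- it has as many one-sided nets as $S$, namely none;
- in each block and on each side, it has as many free ports as $S$.

In case (b), the circulation is feasible. For a strip $v_l$ inside the block, the forward path adds one unit of slack. The return path removes at most one unit, and does so only if $r_l>0$. After switching, no strip inside the block is saturated. The block is thus a zone with two free ports on the same side, and Theorem 3 applies.

In case (c), every block has at most one free port per side, for every maximum set. Zones lie in blocks, so Theorem 3 shows that no maximum set is routable. ∎

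### 4.2 Adjacent sides

By symmetry, we may suppose that the terminals are top or left ports and that $m\le n$.

**Proposition 2.** *In this case every admissible set is routable. Consequently, for every $c$, both MaxIMFUG and MinMCUG have optimal value $cK^*$.*

*Proof.* Let the set contain $t$ top–left nets, $\theta$ top–top nets and $\lambda$ left–left nets. Then $t+2\lambda\le m$.

Suppose that $\lambda=0$. Route each top–left net along the row of its left terminal and the column of its top terminal. Take the top–top nets in order of their left ends. By admissibility, some row is still unused at the first strip crossed by the current net. Earlier nets start no further right, so this row is also unused beyond that strip. Route the net along this row and its own two columns.

Suppose that $\lambda\ge1$. Horizontal loads are at most $t+\lambda<n$. If no vertical strip is saturated, apply Corollary 1 with $c=1$. Otherwise $t+\theta\ge m$, so $\theta\ge2\lambda$. Pair consecutive unused left ports, leaving at most one, and do the same on the right. Sort all remaining unused ports by column and pair them consecutively.

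At most one new pair crosses each vertical strip. A horizontal strip is crossed by at most one new left–left pair, one new right–right pair, two pairs containing a leftover left or right port, and $n-t-2\theta$ pairs containing an unused top port. Its total demand is at most
$$t+\lambda+4+(n-t-2\theta)\le n+4-3\lambda\le n+1.$$
Lemma 2 with $c=1$ shows that the set is routable.

Finally, send $c$ units along each of $K^*$ edge-disjoint paths. This matches the value of the multicut obtained from Proposition 1. ∎

## 5 Solving MinMCUG on four sides

For a subrectangle $R$ of the grid, a *net of $R$* is a net with both terminals attached to $R$. Let $\nu(R)$ be their number. With these nets, $R$ is itself a boundary grid. The *cost* of a labelling of $R$ is the number of its cut edges plus the number of nets of $R$ whose terminals have equal labels. Let $f(R)$ be the minimum cost.

For the whole grid $G$, the optimal value of MinMCUG is $c\,f(G)$. Indeed, the cut edges of a labelling, with one pendant edge for each net having equal labels, form a multicut. Conversely, given a multicut, label the grid vertices by their components after its removal. Each net with equal labels has a pendant edge in the multicut, and these edges are distinct.

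The next result shows that an optimum is obtained by successive straight cuts. Related structure is known for a single rectilinear Steiner tree with terminals on a rectangle [4].

**Theorem 5.** *For every subrectangle $R$,*
$$f(R)=\min\Big\{\nu(R),\ \min_\sigma\big(|\sigma|+f(R_1)+f(R_2)\big)\Big\},\tag{1}$$
*where $\sigma$ ranges over the strips of $R$, and $R_1,R_2$ are the rectangles on its two sides.*

*Proof.* A constant labelling costs $\nu(R)$. Optimal labellings of $R_1$ and $R_2$ with disjoint label sets together cost $|\sigma|+f(R_1)+f(R_2)$. This proves "$\le$".

Let $\varphi$ be an optimal labelling of $R$. If every row and every column contains a cut edge, its cost is at least the number of rows plus the number of columns, which is at least $\nu(R)$. Otherwise, by symmetry, Lemma 1 applies. Relabelling $r$ ports gives equal labels to at most $r$ further nets, so $\varphi'$ is also optimal. Either $\varphi'$ is constant and costs $\nu(R)$, or it cuts an entire strip $\sigma$ and costs at least $|\sigma|+f(R_1)+f(R_2)$. ∎

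Recurrence (1) already gives a polynomial algorithm. We accelerate it in Section 7.2.

## 6 Approximating MaxIMFUG on four sides

Let $\mu=\min(m,n)$, and let $\tau$ be the optimal value of the linear program
$$\max\sum_kx_k\quad\text{subject to}\quad 0\le x_k\le c,\qquad\sum_{k\text{ crossing }\sigma}x_k\le c|\sigma|\quad\text{for every strip }\sigma.$$
Every multiflow has value at most $\tau$. We round along two orders at once, an idea known as two-way rounding [11].

**Lemma 8.** *One can compute in polynomial time the amounts of an integer multiflow of value at least $\big(1-\frac{20}{c\mu}\big)\tau$.*

*Proof.* We may assume that $c\mu>20$. Multiply an optimal solution by $1-20/(c\mu)$ to obtain $x'$. Every strip constraint now has slack at least $20$.

Divide the nets into ten classes according to the unordered pair of sides of their terminals. Give each class two linear orders:

- if both terminals are top or bottom ports, order by the smaller column and by the larger column;
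- if both are left or right ports, do the same with rows;
- otherwise, order by the column of the top or bottom terminal and by the row of the other terminal.

Within a class, the indicator vector of the nets crossing a given strip is a difference of two indicator vectors of initial segments of these orders. The empty set and the whole class count as initial segments.

The incidence matrix of the union of two laminar families, and in particular of two chains, is totally unimodular [16, Chapter 41]. For each class, consider the polytope in which every coordinate and every initial-segment sum lies between the floor and the ceiling of its value at $x'$. This polytope is integral and contains the restriction of $x'$. Choose a vertex maximizing the sum of the coordinates.

The resulting integer vector has total value at least that of $x'$. Each class changes the demand on a strip by less than $2$, so all strip constraints hold strictly. Corollary 1 completes the proof. ∎

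Since $\tau\le c(m+n)$, the loss is at most $20(m+n)/\mu$. In a square grid it is at most $40$ units, whatever the capacity.

**Theorem 6.** *For every fixed $\epsilon\in(0,1)$, MaxIMFUG in boundary grids can be approximated within a factor $1-\epsilon$ in polynomial time.*

*Proof.* If $c\mu>20/\epsilon$, use Lemma 8. Otherwise, assume that $m=\mu$ and solve the instance exactly as follows. On each edge, the signed flows of the nets form a vector of $\mathbb Z^K$ with $\ell_1$-norm at most $c$. There are at most $(2K+1)^c$ such vectors. The conservation constraints of a column, and its contribution to the objective, involve only the $O(m)$ edges meeting it. A dynamic program over the columns, whose state lists the vectors on one vertical strip, therefore takes $n(2K+1)^{O(cm)}$ time. Here $cm\le20/\epsilon$. ∎

## 7 Algorithmic aspects

### 7.1 Two sides

**Theorem 7.** *In a boundary grid with terminals on at most two sides, MaxIMFUG and MinMCUG can be solved in $O(m+n)$ time for every $c$. For top and bottom terminals the time is $O(n)$, that is, $O(K)$ under the normalization of [3]. The two optima differ by at most one, and they are equal for adjacent sides.*

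*Proof.* Propositions 1 and 2 settle adjacent sides. For opposite sides, the multicut algorithm and the bound on the gap are in [3]. Only the case of Section 4.1 remains. By Theorem 4, the following procedure solves it.

1. Compute $S$ and $Y$. If $S$ satisfies Theorem 3, return it.
2. Build $D$ and its strong components. If $D$ has a simple directed cycle of nonzero weight, switch along it and return the result.
3. If a block has two free ports on the same side, switch as in Theorem 4(b) and return the result.
4. Return $S$ without one net having a terminal in column 1.

The digraph has $O(n)$ vertices and arcs, so only the cycle search needs explanation. In each strong component, take a spanning out-tree and a spanning in-tree with a common root. Let $\psi(j)$ be the weight of the out-tree path to $j$. If every arc $i\to j$ of the component has weight $\psi(j)-\psi(i)$, all its cycles have weight zero.

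Otherwise, take a violating arc $i\to j$ and form two closed walks. The first follows the out-tree to $i$, takes this arc, and follows the in-tree to the root. The second follows the out-tree to $j$ and the in-tree to the root. Their weights differ, so one of them has nonzero weight. That walk has $O(n)$ arcs, and one pass with a stack splits it into simple cycles. One of these has nonzero weight. ∎

### 7.2 Four sides

**Theorem 8.** *MinMCUG can be solved in $O(mn(m+n))$ time in every boundary grid.*

*Proof.* Call a subrectangle *anchored* if it contains a corner of $G$. Put $f^*(R)=f(R)$ if $R$ is anchored, and $f^*(R)=\nu(R)$ otherwise. We claim that, for anchored $R$, recurrence (1) remains true with $f^*$ on the right.

Since $f\le f^*$, it suffices to consider an optimal split in which one piece, say $R_2$, is not anchored. Then $R_1$ is anchored. By symmetry, let the strip be vertical. The rectangle $R_2$ meets row $1$ or row $m$, so it meets neither column $1$ nor column $n$. All its terminals are thus top or bottom ports.

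In an optimal labelling of $R_2$, copy a row with the fewest cut edges to all other rows. The number of horizontal cut edges does not increase. All vertical cut edges disappear, and each relabelled top or bottom port can be charged to a distinct one of them in its column. So $R_2$ has an optimal labelling that is constant on every column.

Combine it with an optimal labelling of $R_1$, using disjoint labels. Let $R_2'$ be the maximal run of equally labelled columns of $R_2$ farthest from $R_1$. The combined labelling is optimal, is constant on $R_2'$, and cuts the strip $\sigma'$ between $R_2'$ and the anchored rectangle $R\setminus R_2'$. Hence
$$f(R)\ge|\sigma'|+f(R\setminus R_2')+\nu(R_2'),$$
which proves the claim.

There are at most $4mn$ anchored rectangles, each with fewer than $m+n$ strips. For each rectangle, the values of $\nu$ for all its splits take $O(m+n)$ time: scan the nets, bucket them by their extreme rows and columns, and take prefix sums. Evaluate the recurrence by increasing area and trace back the choices to obtain the multicut. ∎

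## 8 Conclusion

The two-sided theorem of [3] holds with a linear running time, and for adjacent as well as opposite sides. Its multicut part extends, in polynomial time, to the whole boundary. Its multiflow part does not extend to three sides unless P = NP, although an approximation scheme exists for four.

Our reduction uses $c=1$. We have not determined the exact complexity of MaxIMFUG on three or four sides for a fixed capacity $c\ge2$.

## A Proof of Lemma 4

The construction forces certain strips to be saturated. The vertical ones enforce the supplies. One horizontal strip then enforces the parities, through the parity obstruction that underlies Frank's criterion [5].

**Parameters.** Let $A$ be the arc set, and put $\beta=-\sum_{(x,y)}y\,b(x,y)$. Multiplying each supply equation by $y$ and summing shows that every $F$ meeting the supplies has exactly $\beta$ vertical arcs. We may therefore assume that $0\le\beta\le|A|$, since otherwise the answer is no.

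Put $Z=2L^2$ and
$$\zeta(x,y)=1+Lx+(L-1)y.$$
The values of $\zeta$ lie in $[1,Z-1]$. The map is injective: $\zeta(x,y)=\zeta(x',y')$ implies that $L-1$ divides $x-x'$, while $|x-x'|\le L-2$. For $0\le z<Z$, define the even integer
$$g_z=\sum_{u:\,\zeta(u)\le z}b(u).$$

For each node $u$, choose $W_u\in\{\deg u+2,\deg u+3\}$ with the parity of $p(u)$, where $\deg u$ counts all incident arcs. Put $W=\sum_uW_u$ and $\lambda=W-\beta$. Then $W\ge2|A|+2$ and $2\le\lambda\le W$. Let $m$ be the least multiple of $4$ exceeding both $2W$ and $\sum_u|b(u)|$.

**The grid.** There are $m$ rows. The columns form consecutive *sections* $0,\dots,Z$. From left to right, section $z$ consists of:

- an *entry* of $(m-g_{z-1})/2$ columns, if $z>0$;
- a *core* of $W_u$ columns, if $z=\zeta(u)$ for some node $u$;
- an *exit* of $(m-g_z)/2$ columns, if $z<Z$.

Thus $n=W+\sum_{z<Z}(m-g_z)$. Let $\sigma_z$ be the vertical strip between sections $z$ and $z+1$. The strips $\sigma_0,\dots,\sigma_{Z-1}$ and $h=h_{m/2}$ are called *critical*.

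**The nets.** The *red side* of a node $(x,y)$ is the top if $y$ is even and the bottom if $y$ is odd. Its *blue side* is the opposite one. There are three kinds of nets.

- *Fillers.* For each $z<Z$, match the top ports of the exit of section $z$ with the bottom ports of the entry of section $z+1$. Likewise match the bottom ports of this exit with the top ports of this entry. This gives $m-g_z$ nets crossing $\sigma_z$, and $n-W$ fillers in all.
- *Arc nets.* Each arc gives a net with one terminal in the core of each of its end nodes. At each end, use a new port on the side of the arc's colour. The cores have enough ports for this.
- *Left nets.* For $1\le i\le\lambda$, join the left ports of rows $m/2+1-i$ and $m/2+i$.

The construction has polynomial size and uses no right port.

**The threshold.** Let $\ell(k)$ be the number of critical strips crossed by net $k$. The net of a horizontal arc is one-sided and crosses $L$ of the strips $\sigma_z$. The net of a vertical arc crosses $L-1$ of them and also crosses $h$. So $\ell=L$ for all arc nets, while $\ell=2$ for fillers and $\ell=1$ for left nets. Define $K_0$ by
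$$LK_0=Zm+n+\sum_{k\in\mathcal N}\big(L-\ell(k)\big).$$
If a set $S$ has load at most $|\sigma|$ on every critical strip $\sigma$, then
$$L|S|=\sum_{k\in S}\ell(k)+\sum_{k\in S}\big(L-\ell(k)\big)\le LK_0.\tag{2}$$
Since $L\ge3$, equality holds exactly when $S$ saturates all critical strips and contains all fillers and left nets.

**From paths to a solution.** Let $S$ be routable with $|S|\ge K_0$. Then equality holds in (2). Let $F$ be the set of arcs whose nets are in $S$. Exactly $g_z$ of these nets cross $\sigma_z$. For a node $u$ with $\zeta(u)=z$, the outdegree minus the indegree in $F$ is therefore $g_z-g_{z-1}=b(u)$.

Let $w$ be the width of section $z$. Let $X$ be the half of this section lying between $h$ and the red side of $u$, together with its ports. As $0<z<Z$, it has no left or right port. Exactly $m+w$ edges leave $X$. All of them lie in saturated strips, so each is used by exactly one path. Hence the number of terminals of $S$ in $X$ has the parity of $m+w$, which is that of $w$.

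These terminals are $w-W_u$ filler terminals and one terminal for each red arc of $F$ at $u$. The number of such red arcs thus has the parity of $W_u$, namely $p(u)$. So $F$ is a solution.

**From a solution to paths.** Let $F$ be a solution, and let $S$ consist of its arc nets, all fillers and all left nets. Each $\sigma_z$ has load $m$, and $h$ has load $(n-W)+\beta+\lambda=n$. Hence $|S|=K_0$. We now pair the unused ports in order to apply Lemma 2 with $c=1$.

In the core of $u$, the red side has an even number of unused ports, by the choice of $W_u$. The degree of $u$ in $F$ is even because $b(u)$ is even, so the same holds on the blue side. Pair these ports consecutively on each side of each core.

The $W$ top ports of the cores consist of an even number of unused ports, two ports for each top–top net of $S$, and one port for each of the $\beta$ vertical arcs of $F$. So $\lambda=W-\beta$ is even. Since $m/2$ is also even, the unused left ports split into pairs lying in rows $2i-1$ and $2i$. Pair all right ports in the same way. None of the new pairs crosses $h$.

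Give demand one to each net of $S$ and to each new pair. It remains to check the strips.

- A vertical strip crossed by a filler lies within the union of an exit and the next entry. Every pair crossing it also crosses the corresponding $\sigma_z$, so its demand is at most $m$.
- Any other vertical strip has demand at most $|A|+2\le m$.
- The strip $h$ has demand $n$.
- Any other horizontal strip is crossed by $n-\lambda$ top–bottom nets, at most $\lambda-1$ left nets and at most two new pairs. Its demand is at most $n+1$.

By Lemma 2, $S$ is routable. ∎
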